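# On the Price of Zero Padding in Lipschitz Regularization of Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz regularization of a convolutional network penalizes a product of Toeplitz bounds, one for each layer. This product depends on the weights, and not only on the function they compute. We ask how close it can be brought to the true Lipschitz constant by the best choice of weights. For linear maps of $n\times n$ images, computed by $L$ zero-padded layers of radius $r$, the logarithm of the worst-case ratio is $\Theta((n/r+\ln^2 n)/L)$ once $L$ exceeds a constant multiple of $n/r+\ln n$. For full-size kernels we determine it asymptotically at every depth:
$$(2+o(1))\,L\int_0^{\ln n/(\pi L)}\arctan t\,dt .$$
Average pooling is asymptotically the worst case. Up to a factor of two, the lower bounds also hold for nonlinear networks.

## 1 Introduction

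A common way to control the Lipschitz constant of a network is to bound each layer and multiply. Araujo, Negrevergne, Chevaleyre and Atif (2021) bound a zero-padded layer through the generating functions of its doubly-block Toeplitz matrix. They call the result LipBound and add the sum of its logarithms to the training loss.

For given weights, this product can be arbitrarily loose. Training is free to choose the weights, however, so the relevant quantity is the smallest product among all networks that compute a given function. Does it equal the Lipschitz constant of that function, and how deep must the network be?

Zero padding makes this question delicate. A linear convolutional network can use the absolute position of a pixel only by pushing part of the signal over the border. That part is destroyed, and the Toeplitz bound gives no credit for its loss. One might therefore expect position to have a fixed price. We show that depth removes this price, and we find the rate. Our three contributions are the following.

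1. We bound the product from below, for networks of any width, with or without nonlinearities.
2. We give an explicit construction that matches these bounds up to constant factors for every kernel size.
3. For full-size kernels we find the exact leading term, uniformly in the depth. For average pooling with unrestricted kernels one channel suffices, so the result applies to LipBound itself.

## 2 Related Work

Norms of individual convolutional layers have been studied by Sedghi et al. (2019), Yi (2020) and Delattre et al. (2024), among others. Li et al. (2019) and Achour et al. (2022) showed that orthogonal zero-padded layers are trivial. These are statements about one layer. Our results show that deep products of layers with bound one nevertheless approach every contraction.

Anil et al. (2019) found obstructions to tight layerwise bounds that come from the activation. Ours comes from the border and is already present in linear networks. Islam et al. (2020) observed that zero padding supplies positional information. Ye and Lim (2016) proved that every matrix is a product of Toeplitz matrices, without controlling the norms of the factors. We know of no earlier estimate of the optimal product of symbol bounds as a function of depth.

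Several of our tools come from quantum computing.

- The basic gadget is the Zeno form of interaction-free measurement (Elitzur and Vaidman 1993; Kwiat et al. 1995). Lin and Lin (2016) showed that destructive queries square the query complexity, which suggests the shape of Theorem 2.
- Locating a border is an ordered search problem. Høyer, Neerbek and Shi (2002) proved that it needs $\frac1\pi(\ln n-1)$ queries, and Carolan and Childs (2026) recently attained this leading term. Our constant $1/\pi$ has the same origin. Their results count lossless queries, whereas we determine the loss as a function of depth. Our proofs do not use them.
- Describing an algorithm by a chain of nonnegative trigonometric polynomials is due to Farhi et al. (1999). Our reduction to one channel parallels the removal of workspace by Carolan et al. (2025).

On the analytic side, the half-line case of Lemma 1 is the classical argument of Helson and Szegő (1960). The diagonalization of the truncated Hilbert transform by complex powers, used in Lemma 6, is also classical.

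## 3 A Primer on Zero-Padded Networks

Let $n\ge2$ and $\Omega=\{0,\dots,n-1\}^2$. Images are extended by zero to $\mathbb Z^2$ and carry the Euclidean norm. Let $P$ be multiplication by the indicator of $\Omega$.

A kernel is a finitely supported family of real matrices $k_h$. It has *radius* $r$ if $k_h=0$ for $|h|_\infty>r$, and $r=\infty$ means no restriction. Its convolution operator and its *symbol* are
$$(Kx)(p)=\sum_h k_h\,x(p-h),\qquad F(\omega)=\sum_h k_he^{ih\cdot\omega}.$$
The zero-padded layer is $\mathbf D(F)=PK$. With $\|F\|_\infty=\sup_\omega\sigma_1(F(\omega))$, we have
$$\sigma_1(\mathbf D(F))\le\|K\|=\|F\|_\infty\le\Big(\sum_{a}\sup_\omega\sum_{b}|F_{ab}(\omega)|^2\Big)^{1/2}=\operatorname{LipBound}(k).$$
The last inequality is an equality when there is one output channel.

A network $\mathcal N$ of depth $L$ maps a one-channel image $x_0$ to $x_L$ through
$$x_l=P\,\rho_l(K_lx_{l-1}).$$
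Each $\rho_l$ is a 1-Lipschitz map of the channel vector, applied at every pixel, and may include a bias. The network is *linear* if every $\rho_l$ is the identity. Its Lipschitz constant is at most
$$B(\mathcal N)=\prod_{l=1}^L\|F_l\|_\infty .$$

We say that $\mathcal N$ *computes* a linear map $A:\mathbb R^\Omega\to\mathbb R^m$ if, for some pixel $p_0$, we have $x_L(p_0)=Ax_0$ for all $x_0$. Our main example is average pooling,
$$\operatorname{Avg}(x)=\frac1n\sum_{p\in\Omega}x(p),$$
normalized to have norm one. The worst-case overhead is
$$\Lambda_n(L,r)=\sup_{m,\;A\ne0}\ \inf_{\mathcal N}\ \ln\frac{B(\mathcal N)}{\sigma_1(A)},$$
where $\mathcal N$ ranges over the linear networks of depth $L$, radius $r$ and any width that compute $A$. Finally, put
$$\Psi(u)=\int_0^u\arctan t\,dt,\qquad \mathcal E(n,L)=L\,\Psi\Big(\frac{\ln n}{\pi L}\Big).$$

## 4 Lower Bound on the Product of Layer Bounds

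The energy lost at the border is $\|Kx\|^2-\|\mathbf D(F)x\|^2$. This is the quadratic form that the generalized Widom identity of Araujo et al. expresses through Hankel matrices. Their argument needs only that it is nonnegative. We show that its sum over the layers cannot be too small.

**Theorem 1 (Lower bound for average pooling).** *Let $\mathcal N$ have depth $L$ and radius $r$, and suppose that it computes $\operatorname{Avg}$.*

*(a) If $\mathcal N$ is linear, then $\ln B(\mathcal N)\ge2\,\mathcal E(n,L)$.*

*(b) For arbitrary activations, $\ln B(\mathcal N)\ge\mathcal E(n,L)$.*

*(c) For arbitrary activations, if $L\ge n/r$, then $\ln B(\mathcal N)\ge n/(512\,rL)$.*

These bounds also hold for the product of the LipBounds, since that product is at least $B(\mathcal N)$.

## 5 Analysis of the Tightness of the Lower Bound

### 5.1 Kernels of any size

A pixel can test whether it lies within distance $h$ of the border by sending out many small probes. With $t$ probes the test loses a fraction $O(1/t)$ of the energy. Binary search with these tests gives the following.

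**Theorem 2 (Order of the overhead).** *Let $J=\lceil\log_2n\rceil$, $1\le r\le\infty$ and $L\ge12(J+2n/r)$. Then*
$$\Lambda_n(L,r)\le\frac{48\,(J^2+12n/r)}{L}.$$
*In this range, $\Lambda_n(L,r)=\Theta\big((n/r+\ln^2n)/L\big)$ with absolute constants. Moreover, every linear map $A$ from images to images is the input-output map of a linear network of depth $2L$ and radius $r$ with $B\le\sigma_1(A)\exp\big(96(J^2+12n/r)/L\big)$.*

### 5.2 Full-size kernels

Binary search does not attain the constant of Theorem 1. To attain it, we repeat a single fractional Hilbert transform, which moves a wave packet along the logarithmic frequency axis. We then show that such a packet can be turned into any prescribed map at negligible extra cost.

**Theorem 3 (Main Result: Sharp overhead at every depth).** *As $n\to\infty$, uniformly in $L\ge1$ and $n-1\le r\le\infty$,*
$$\Lambda_n(L,r)=(2+o(1))\,\mathcal E(n,L).$$
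*For $\operatorname{Avg}$ and $r=\infty$, the same value is attained by networks with a single channel. Hence the infimum of $\sum_l\ln\operatorname{LipBound}(k^{(l)})$, over linear networks of depth $L$ and unrestricted radius that compute $\operatorname{Avg}$, is also $(2+o(1))\,\mathcal E(n,L)$.*

## 6 Application: The Depth Needed for a Tight Bound

Average pooling has Lipschitz constant one. Theorem 3 gives the best bound that a linear network with full-size kernels can report for it.

| Depth $L$ | Smallest $B(\mathcal N)$ |
|---|---|
| $o(\ln n)$ | $n^{1-o(1)}$ |
| $\kappa\ln n$ | $n^{e(\kappa)+o(1)}$, where $e(\kappa)=\frac2\pi\arctan\frac1{\pi\kappa}-\kappa\ln\big(1+\frac1{\pi^2\kappa^2}\big)$ |
| $L/\ln n\to\infty$ | $\exp\big((1+o(1))\ln^2n/(\pi^2L)\big)$ |

Thus, for fixed $\epsilon>0$, reaching $B\le e^\epsilon$ takes $(1+o(1))\ln^2n/(\pi^2\epsilon)$ layers. With $3\times3$ kernels and $\epsilon<1/512$, Theorems 1 and 2 give $\Theta(n/\epsilon)$ layers, and nonlinearities cannot improve this order. Without the constraint on $B$, one full-size layer or $O(n)$ small layers would suffice.

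## 7 Conclusion

For linear maps, the optimal product of symbol bounds tends to the true Lipschitz constant as the depth grows, but no finite depth suffices. We determined the rate up to constants for every kernel size, and exactly to leading order for full-size kernels.

The lower bounds concern symbol bounds, and not the exact norms of the finite matrices. They do not cover networks with biases that are correct only on a bounded set of inputs. The sharp constant for $3\times3$ kernels remains open, as does the factor of two between parts (a) and (b) of Theorem 1.

# Supplementary Material

## A Notations

We use the following elementary facts. The ratio $\Psi(u)/u^2$ is decreasing, $\Psi(u)\sim u^2/2$ as $u\to0$, and $\Psi(u)\sim\pi u/2$ as $u\to\infty$. Also $\Psi(\tan\phi)=\phi\tan\phi+\ln\cos\phi$, so that
$$\mathcal E(n,L)=\max_{0<\beta<1/2}\big(\beta\ln n+L\ln\cos\pi\beta\big).\tag{1}$$

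One-dimensional networks are defined in the same way on $[0,n)=\{0,\dots,n-1\}$. Two linear ones of equal depth give a two-dimensional network with symbols $F_l(\omega_1)\otimes F_l'(\omega_2)$. It computes the tensor product of their maps, and the bounds $B$ multiply.

Transposing a linear network preserves $B$ and the radius. Depth can always be increased with identity layers. We write $\delta_p$ for the unit impulse at $p$, and $\preceq$ for the positive semidefinite order.

## B Main proofs

### B.1 Proof of Theorem 1 – Lower Bound for Average Pooling

For functions on $\mathbb R$, let $\hat g(\xi)=\int g(x)e^{ix\xi}dx$ and $\|g\|_\beta^2=\frac1{2\pi}\int|\xi|^{2\beta}|\hat g|^2d\xi$.

**Lemma 1.** *If $0<\beta<1/2$, $I$ is a bounded interval and $v\in L^2$, then $\|1_Iv\|_\beta\le\|v\|_\beta/\cos\pi\beta$.*

*Proof.* By scaling, take $I=(0,1)$. The space $C_c^\infty(\mathbb R\setminus\{0,1\})$ is dense in $L^1\cap L^2$, whose norm dominates $\|\cdot\|_{-\beta}$. By duality, it suffices to prove $\|1_Ig\|_{-\beta}\le\|g\|_{-\beta}/\cos\pi\beta$ for $g$ in this space. Write $g_1=1_Ig$ and $g_2=g-g_1$.

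The inner product of order $-\beta$ is a constant multiple of $\iint g_1(x)\overline{g_2(y)}\,|x-y|^{2\beta-1}dx\,dy$. It is invariant under translations and under the map $g(x)\mapsto|x|^{-1-2\beta}g(1/x)$. We may therefore assume that $g_1$ is supported in $(0,\infty)$ and $g_2$ in $(-\infty,0)$.

The functions $h_1=(-i\xi)^{-\beta}\hat g_1$ and $h_2=(i\xi)^{-\beta}\hat g_2$ are the transforms of one-sided fractional integrals, supported on opposite half-lines. Hence $\int h_1\overline{h_2}=0$, and
$$\langle g_1,g_2\rangle_{-\beta}=\frac1{2\pi}\int h_1\overline{h_2}\,\big(e^{-i\pi\beta\operatorname{sgn}\xi}-\cos\pi\beta\big)\,d\xi .$$
The modulus of this expression is at most $\sin(\pi\beta)\|g_1\|_{-\beta}\|g_2\|_{-\beta}$. Expanding $\|g_1+g_2\|_{-\beta}^2$ and minimizing over $\|g_2\|_{-\beta}$ gives $\|g\|_{-\beta}^2\ge\cos^2(\pi\beta)\|g_1\|_{-\beta}^2$. ∎

*Proof of Theorem 1.* Replace each $\rho_l(v)$ by $(\rho_l(tv)-\rho_l(0))/t$. On an input $x$, the new output differs from $\mathcal N(tx)/t$ by $O(1/t)$. We let $t\to\infty$ at the end, so we may assume $\rho_l(0)=0$. After rescaling, we may also assume $\|F_l\|_\infty=1$ for every $l$.

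Take $x_0=1_\Omega/n$, for which $\operatorname{Avg}(x_0)=1$, and put $\lambda=|x_L(p_0)|$. It suffices to bound $-\ln\lambda$ from below.

For (a) and (b), view each feature map as a function on $\mathbb R^2$ that is constant on unit squares. In the last layer, replace $P$ by restriction to the square $p_0$. Let $c=\|1_{(0,1)}\|_\beta^2$, which is finite. By scaling, $\|1_{(0,n)}\|_\beta^2=cn^{1-2\beta}$.

(a) Use the norm with Fourier weight $|\xi_1|^{2\beta}|\xi_2|^{2\beta}$. Each $K_l$ is a Fourier multiplier of norm one, and hence a contraction. By Lemma 1 in each variable, restriction to a square has norm at most $\cos^{-2}\pi\beta$. The input has norm $cn^{-2\beta}$ and the output has norm $c\lambda$. Thus $\lambda\le(n^\beta\cos^L\pi\beta)^{-2}$, and (1) gives (a).

(b) Use the weight $|\xi_1|^{2\beta}$. The squared norm is now a constant multiple of
$$\iiint\frac{|v(x,z)-v(y,z)|^2}{|x-y|^{1+2\beta}}\,dx\,dy\,dz.$$
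The activations, the convolutions and the vertical restrictions do not increase it. Only the $L$ horizontal restrictions contribute, so $\lambda\le(n^\beta\cos^L\pi\beta)^{-1}$. Again (1) applies.

(c) Write $\rho_l(K_lx_{l-1})=x_l+w_l$, with $w_l$ supported outside $\Omega$. Then $\|x_l\|\le1$ and $\sum_l\|w_l\|^2\le1-\lambda^2$. Let $S$ be the horizontal shift, and define
$$\Delta(x)=\frac1n\sum_{t=1}^n\|x-S^tx\|^2=2\|x\|^2-2\langle Hx,x\rangle,\qquad H=\frac1{2n}\sum_{1\le|t|\le n}S^t.$$
The map $x\mapsto\rho_l(K_lx)$ is 1-Lipschitz and commutes with $S$, so $\Delta(x_l+w_l)\le\Delta(x_{l-1})$. Expanding the left side gives
$$\Delta(x_l)\le\Delta(x_{l-1})+4\langle Hx_l,w_l\rangle .$$

The function $Hx_l$ is supported in the rows that meet $\Omega$. In each such row, $w_l$ has at most $2r$ nonzero pixels. Each entry of $Hx_l$ is at most $(2n)^{-1/2}$ times the norm of the corresponding row of $x_l$. Hence $|\langle Hx_l,w_l\rangle|\le\sqrt{r/n}\,\|w_l\|$, and by Cauchy–Schwarz
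$$\Delta(x_L)\le\Delta(x_0)+4\sqrt{rL(1-\lambda^2)/n}.$$

We have $\Delta(x_0)=1+1/n\le3/2$. Keeping only the differences that involve $p_0$ gives
$$\sqrt{\Delta(x_L)}\ge\sqrt2\,\lambda-\sqrt{(1-\lambda^2)/n}.$$
If $\lambda^2\ge0.99$, this yields $\Delta(x_L)\ge7/4$, and so $1-\lambda^2\ge n/(256rL)$. If $\lambda^2<0.99$, the same inequality holds because $L\ge n/r$. Finally, $-\ln\lambda\ge(1-\lambda^2)/2$. ∎

### B.2 Proof of Theorem 2 – Order of the Overhead

We work in one dimension. For $1\le h<n$, let $\operatorname{Split}_hx$ be the two-channel signal whose first channel is $x1_{p<h}$ and whose second is $x1_{p\ge h}$ shifted left by $h$. Let $\operatorname{Flat}x=\delta_0\otimes(x(0),\dots,x(n-1))$.

**Lemma 2.**

*(a) For $t\ge2$, there are networks of depth $(2t+1)\lceil h/r\rceil$ and radius $r$ that map $x\mapsto c_t\operatorname{Split}_hx$ and $\operatorname{Split}_hx\mapsto c_tx$, where $c_t\ge e^{-2/t}$.*

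*(b) For $L\ge12(J+2n/r)$, there are networks of depth $L$ and radius $r$ that map $x\mapsto\lambda\operatorname{Flat}x$ and $\operatorname{Flat}x\mapsto\lambda x$, where $-\ln\lambda\le24(J^2+12n/r)/L$.*

*All these networks are linear, and their symbols have norm at most one. On the stated inputs, no convolution produces a nonzero value at a position $p\ge n$.*

Here $\lceil h/\infty\rceil$ is read as $1$.

*Proof.* (a) Let $\alpha=\pi/(2t)$ and $c_t=\cos^t\alpha$. Since $-\ln\cos\alpha\le2\alpha^2/\pi$ on $[0,\pi/4]$, we have $c_t\ge e^{-2/t}$.

Start from the two channels $(x,0)$. A *round* rotates them by $\alpha$, shifts the second one left by $h$, and shifts it back. This takes $2\lceil h/r\rceil$ layers, with the rotation absorbed into the first. The net effect of the two shifts is to erase the second channel at the positions $p<h$.

After $t$ rounds, the value at $p$ is $(0,x(p))$ if $p\ge h$, and $(c_tx(p),0)$ if $p<h$. Now shift the second channel left by $h$ and multiply it by $c_t$.

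For the reverse map, shift the second channel right by $h$ and multiply it by $c_t$. Then perform $t$ rounds with angle $-\alpha$ and keep the first channel.

(b) Apply (a) to every channel with $h=2^{J-1},\dots,2,1$. This sends $\delta_p$ to position $0$, in the channel labelled by the binary digits of $p$. The reverse maps, in the opposite order, undo this.

Put $d_j=\lceil2^j/r\rceil$ and $\Sigma=\sum_{j<J}\sqrt{d_j}$. For $h=2^j$, use
$$t_j=2+\big\lfloor L/(6\Sigma\sqrt{d_j})\big\rfloor$$
rounds. Since $\sum_jd_j\le J+2n/r$, the depth is at most $3\sum_jt_jd_j\le6\sum_jd_j+L/2\le L$. Also $-\ln\lambda\le\sum_j2/t_j\le12\Sigma^2/L$. Finally, $\Sigma\le J+\sqrt{2n/r}/(\sqrt2-1)$, so $\Sigma^2\le2J^2+24n/r$. ∎

*Proof of Theorem 2.* The tensor square of the first network in Lemma 2(b) places $\lambda^2\operatorname{vec}(x)$ at one pixel and zero elsewhere. Multiplying its last kernel by $A/\lambda^2$ proves the upper bound. For a map from images to images, append the tensor square of the reverse network and divide by $\lambda^2$ again.

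The matching lower bound follows from Theorem 1(a) and (c). Indeed, $\ln n/(\pi L)\le1$ in this range, so $\mathcal E(n,L)\ge\Psi(1)\ln^2n/(\pi^2L)$. ∎

### B.3 Proof of Theorem 3 – Sharp Overhead at Every Depth

We again work in one dimension. We build the transposed network, which spreads an impulse over the image.

A *signal* is a square-summable sequence $Y(p)$, $p\in\mathbb Z$, of real matrices with $m$ columns, whose rows are the channels. Put $\hat Y(\omega)=\sum_pY(p)e^{ip\omega}$ and $Y_+=Y1_{p\ge0}$. The *spectrum* of $Y$ is $Q_Y=\hat Y^*\hat Y$. The *mass* of a spectrum is its mean over the circle. The convolution $*$ on the circle is normalized by $d\omega/2\pi$.

A spectrum is *admissible* if it comes from a signal supported in $[0,n)$. The matrix Fejér–Riesz theorem (Rosenblum 1968) states that every positive semidefinite matrix trigonometric polynomial of degree less than $n$ equals $\hat X^*\hat X$ for a matrix polynomial $\hat X$ of degree less than $n$. If such a trigonometric polynomial has real coefficients, it is therefore admissible: use the real and imaginary parts of $X$ as separate channels.

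Write $Q\to Q'$, and call this a *step*, if there is a finitely supported signal $Y$, vanishing for $p\ge n$, such that
$$Q_Y\preceq Q\qquad\text{and}\qquad Q'\preceq Q_{Y_+}.$$
Write $Q\xrightarrow{\ell}Q'$ for a chain of $\ell$ steps. Steps can be multiplied by positive scalars, and they can be added by stacking channels. Every admissible $Q$ satisfies $Q\to Q$.

Throughout, $V$ is an $n\times m$ matrix with orthonormal columns. We view it as a one-channel signal on $[0,n)$, whose spectrum has mass $I$.

**Lemma 3 (From chains to networks).** *Suppose that $I\xrightarrow{\ell}\lambda^2Q_V$ with $\lambda>0$.*

*(a) If $m=1$, then single-channel networks of depth $\ell+1$ compute $V^\top$ with $B$ arbitrarily close to, or below, $1/\lambda$.*

*(b) If $V=I_n$, there is a network of depth $\ell+1$ and radius $2n-2$ with $B\le1/\lambda$ that returns $(x(0),\dots,x(n-1))$ at position $0$. It does so on inputs of any length at least $n$.*

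*Proof.* Let $Y_1,\dots,Y_\ell$ be the signals in the chain, and let $Y_{\ell+1}=\lambda V$. Put $X_0=\delta_0I$ and $X_l=(Y_l)_+$. Then $Q_{Y_l}\preceq Q_{X_{l-1}}$ for $1\le l\le\ell+1$.

(a) For $1\le l\le\ell$, factor $Q_{X_l}=|\hat v_l|^2$, where $\hat v_l$ is a real polynomial in $z=e^{i\omega}$ of degree less than $n$ with no zero in the open disc. The rational vector function $\Theta_l=\hat X_l/\hat v_l$ has unit norm on the circle, so it has no pole in the closed disc. Therefore
$$\hat y_l:=\Theta_l^*\hat Y_l=\hat v_l+\Theta_l^*(\hat Y_l-\hat X_l),$$
and the last term has only negative frequencies.

Set $v_0=\delta_0$ and $y_{\ell+1}=v_{\ell+1}=\lambda V$. Then $(y_l)_+=v_l$ and $|\hat y_l|\le|\hat v_{l-1}|$. So $f_l=\hat y_l/\hat v_{l-1}$ has real Fourier coefficients and modulus at most one, and its zero-padded layer maps $v_{l-1}$ to $v_l$.

To obtain finite kernels, convolve $f_l$ with $(N\mathcal K_N-n\mathcal K_n)/(N-n)$, where $\mathcal K_N$ is the Fejér kernel. This preserves the coefficients with $|h|\le n$, and hence the layer. The new symbol has norm at most $(N+n)/(N-n)$, which tends to one as $N\to\infty$.

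The network maps $\delta_0$ to $\lambda V$. Transpose it and divide by $\lambda$.

(b) Let $F_l=\hat Y_l\hat X_{l-1}^\dagger$, where $\dagger$ denotes the pseudoinverse. This is a measurable symbol of norm at most one, with real Fourier coefficients $k_h^{(l)}$, and $F_l\hat X_{l-1}=\hat Y_l$.

Add a register with basis $e_j$, $|j|<n$. Let $E_he_j=e_{j+h}$ if $|j+h|<n$, and $E_he_j=0$ otherwise. Use the kernel $k_h^{(l)}\otimes E_h$, which has radius $2n-2$. Its symbol at $\omega$ is a finite block Toeplitz matrix generated by $F_l(\omega+\cdot)$, so its norm is at most one.

Start from $\delta_0\otimes e_q\otimes e_{-q}$, with $0\le q<n$. By induction, the value at position $p$ after layer $l$ is $X_l(p)e_q\otimes e_{p-q}$. Nothing reaches a position $p\ge n$. The final state is $\lambda\delta_q\otimes e_0$.

Absorb the isometry $e_q\mapsto e_q\otimes e_{-q}$ into the first layer, and the projection of the register on $e_0$ into the last. Then transpose and divide by $\lambda$. ∎

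**Lemma 4 (Conversion).** *If $Q$ and $Q'$ are admissible and have the same mass, then $Q\xrightarrow{2\ell}\max(0,\,1-96J^2/\ell)\,Q'$ for every $\ell\ge1$.*

*Proof.* We may assume $\ell\ge12J$, since otherwise the factor is zero. Each layer in Lemma 2(b), with $r=\infty$, is a step. Flattening a signal turns its spectrum into the constant matrix equal to its mass. Apply the first network to a signal with spectrum $Q$, and the second to the flattening of a signal with spectrum $Q'$. The two chains join, and $\lambda^4\ge e^{-96J^2/\ell}$. ∎

The next lemma transfers any construction on the half-line to the finite interval.

**Lemma 5 (Windowing).** *Let $y$ be any signal with one column, and let $\Phi$ be admissible. Then $Q_y*\Phi\to Q_{y_+}*\Phi$.*

*Proof.* By additivity, we may assume that $y$ has one channel. Write $\Phi=Q_X$ with $X$ supported in $[0,n)$. For $j\in\mathbb Z$, put $Z_j(p)=y(p)X(p-j)$. The $t$-th Fourier coefficient of $\sum_jQ_{Z_j}$ is
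$$\Big(\sum_py(p)y(p+t)\Big)\Big(\sum_qX(q)^\top X(q+t)\Big).$$
Thus $\sum_jQ_{Z_j}=Q_y*\Phi$. In the same way, $\sum_jQ_{(Z_j)_+}=Q_{y_+}*\Phi$.

Discard the $Z_j$ with $j\le-n$, whose positive parts vanish. Translate each $Z_j$ with $j>0$ left by $j$, which changes neither of its two spectra. Stacking the signals gives a valid $Y$ supported in $(-n,n)$. Its finitely many columns span a finite-dimensional space, so finitely many channels suffice. ∎

We now construct the wave packet. For $-\pi<\omega<\pi$, let $f_\phi(\omega)=e^{i\phi\operatorname{sgn}\omega}$. This symbol has modulus one and real Fourier coefficients.

**Lemma 6 (Drift to low frequencies).** *Let $U>0$ and $0<\eta<1/2$. There are a number $s_0$ and a real unit vector $x_0$, supported on $p\ge0$ and with $|\hat x_0|^2$ continuous, such that the following holds.*

*Let $0<u\le U$, $\phi=\arctan u$ and $s_*=\pi u\ell\ge s_0$. Let $x_{l+1}$ be the positive part of the signal with transform $f_\phi\hat x_l$. Then $|\hat x_\ell|^2\ge M\mu$, where $\mu$ is an even probability density on the circle and*
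$$\mu\big\{|\omega|\le2e^{-(1-\eta)s_*}\big\}\ge1-\eta,\qquad 0\le-\ln M\le2\ell\,\Psi(u)+5\eta\ell u^2.$$

*Proof.* **Eigenfunctions.** Put $s=-\ln|\tan(\omega/2)|$ and $\varepsilon=\operatorname{sgn}\omega$. Then $|ds|=d\omega/|\sin\omega|$ and $|\sin\omega|=1/\cosh s$. For $|\operatorname{Re}\gamma|<1/2$, the function
$$\chi_\gamma(z)=(1-z)^{\gamma-1/2}(1+z)^{-\gamma-1/2}$$
belongs to the Hardy space $H^1$. On the circle,
$$\chi_\gamma=|2\sin\omega|^{-1/2}e^{-i\omega/2}e^{-\gamma s}e^{i\varepsilon\kappa},\qquad\kappa=\frac\pi4-\frac{\pi\gamma}2 .$$
The function $z^{-1}\chi_\gamma(1/z)$ has only negative frequencies, and it is given by the same formula with $-\kappa$ in place of $\kappa$. The identity
$$\sin(2\kappa)\,e^{i\varepsilon(\kappa+\phi)}=\sin(2\kappa+\phi)\,e^{i\varepsilon\kappa}-\sin(\phi)\,e^{-i\varepsilon\kappa}$$
therefore shows that the part of $f_\phi\chi_\gamma$ with nonnegative frequencies is $a(\gamma)\chi_\gamma$, where
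$$a(\gamma)=\frac{\cos(\pi\gamma-\phi)}{\cos\pi\gamma}.$$

**The packet.** For a parameter $W>0$, take $\hat x_0$ proportional to $\int_{\mathbb R}e^{-W\tau^2}\chi_{i\tau}\,d\tau$. This integral converges in $H^1$, and the symmetry $\tau\mapsto-\tau$ shows that its coefficients are real. The transform $\hat x_l$ is obtained by inserting the factor $a(i\tau)^l$, whose modulus is at most one.

Let $q_l$ be the density of $s$ under the measure $|\hat x_l|^2d\omega/2\pi$. Then $q_l=|b_l|^2/\|b_0\|_2^2$, where
$$b_l(s)=\int_{\mathbb R}G_l(i\tau)e^{-i\tau s}d\tau,\qquad G_l(\gamma)=e^{W\gamma^2-i\pi\gamma/2}a(\gamma)^l.$$
In particular, $|\hat x_0|^2$ is proportional to $e^{-s^2/2W}\cosh s$, which is continuous on the circle.

**Tilting.** Put $\beta=\phi/\pi$. The function $a$ is analytic and bounded on the strip $0\le\operatorname{Re}\gamma\le\beta$. Shifting the contour gives
$$e^{\beta s}b_\ell(s)=\int_{\mathbb R}G_\ell(\beta+i\tau)e^{-i\tau s}d\tau.$$
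On the line $\gamma=\beta+i\tau$, with $t=\tanh\pi\tau$, we have
$$a=\frac1{(1-iut)\cos\phi},\qquad\frac{a'}a=\frac{\pi u(1-t^2)}{1-iut},\qquad|G_0|^2=e^{2W\beta^2}e^{-2W\tau^2+\pi\tau}.$$

Let $\mathbb E$ denote expectation for the Gaussian density proportional to $e^{-2W\tau^2+\pi\tau}$. Then $\sigma^2:=\mathbb E\tau^2$ tends to zero as $W\to\infty$. Fix $W$ so that $\pi(U+1)\sigma\le\eta^2/2$. By Plancherel's theorem, Jensen's inequality and $|t|\le\pi|\tau|$,
$$Z:=\int e^{2\beta s}q_\ell\,ds=\frac{e^{2W\beta^2}}{\cos^{2\ell}\phi}\;\mathbb E\,(1+u^2t^2)^{-\ell}\ \ge\ \frac{e^{-\eta\ell u^2}}{\cos^{2\ell}\phi}.\tag{2}$$

Let $\nu=e^{2\beta s}q_\ell/Z$, a probability density. By Plancherel's theorem again,
$$\int(s-s_*)^2\nu\,ds=\mathbb E'\big|G_\ell'/G_\ell-s_*\big|^2,$$
where $\mathbb E'$ is $\mathbb E$ reweighted by $(1+u^2t^2)^{-\ell}$. This weight decreases with $\tau^2$, so $\mathbb E'\tau^2\le\sigma^2$. Moreover,
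$$\Big|\frac{G_\ell'}{G_\ell}-s_*\Big|=\Big|2W\gamma-\frac{i\pi}2+s_*\frac{iut-t^2}{1-iut}\Big|\le W+2+\big(2W+\pi(U+1)s_*\big)|\tau|.$$
Taking $s_0=2(W+2+2W\sigma)/\eta^2$, we obtain
$$\int(s-s_*)^2\nu\,ds\le\eta^4s_*^2,\qquad\text{and hence}\qquad\nu\{|s-s_*|>\eta s_*\}\le\eta^2.\tag{3}$$

**Removing the tilt.** Define
$$q^\flat=Z\,e^{-2\beta\max(s,\,(1+\eta)s_*)}\,\nu\ \le\ q_\ell,$$
and let $M\le1$ be its integral. By (3) and Jensen's inequality, $M\ge Ze^{-2\beta(1+2\eta)s_*}$. Since $\beta s_*=\ell u\phi\le\ell u^2$ and $\Psi(u)=u\phi+\ln\cos\phi$, inequality (2) gives the stated bound on $-\ln M$.

On the set $s\le(1+\eta)s_*$, the function $q^\flat$ is proportional to $\nu$. By (3), the fraction of $q^\flat$ lying in $s<(1-\eta)s_*$ is at most $\eta^2/(1-\eta^2)\le\eta$. Let $\mu$ be the even density on the circle that corresponds to $q^\flat/M$. The inequality $|\omega|\le2e^{-s}$ completes the proof. ∎

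The packet is only approximately concentrated, while the target must be reached exactly. We pass the small remainder through Lemma 4, so that it pays the larger constant of binary search only in proportion to its mass.

**Lemma 7 (The optimal chain).** *Fix $U>0$ and $0<\delta\le1/20$. For all sufficiently large $n$, every $L\ge\ln n/(\pi U)$ and every $V$,*
$$I\xrightarrow{L-1}\lambda^2Q_V\qquad\text{with}\qquad-\ln\lambda\le(1+O(\delta))\,\mathcal E(n,L).$$
*The implied constant is absolute, and the threshold for $n$ depends only on $U$ and $\delta$.*

*Proof.* Let $u_0=\ln n/(\pi L)\le U$. Since $\Psi(u)/u^2$ decreases, there is $c_U>0$ with
$$\mathcal E(n,L)\ge c_U\ln^2n/L.\tag{4}$$
Put
$$\ell_0=\lceil\delta L\rceil,\qquad\ell=L-1-4\ell_0,\qquad u=\frac{(1+\delta)\ln n}{\pi\ell}.$$
For large $n$ we have $\ell\ge(1-5\delta)L$, so $u_0\le u\le(1+O(\delta))u_0$ and $u\le2U$.

Let $\eta\le\delta^2$ be a constant, to be chosen in terms of $U$ and $\delta$. Apply Lemma 6 with $2U$ and $\eta$. Here $s_*=(1+\delta)\ln n$ and $(1-\eta)(1+\delta)>1$. For large $n$, therefore, $\mu\{|\omega|\le\eta/n\}\ge1-\eta$.

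**The window.** Put $V_k(p)=(p/n)^kV(p)$. The spectrum $e^{-\eta}\sum_{k\ge0}\frac{\eta^k}{k!}Q_{V_k}$ has mass at most $I$. Add a constant positive semidefinite matrix to obtain an admissible $\Phi$ of mass $I$. We have
$$\hat V(\omega)=\sum_{k\ge0}\frac{(inh)^k}{k!}\,\hat V_k(\omega-h).$$
For $|h|\le\eta/n$, Cauchy–Schwarz gives $Q_V(\omega)\preceq e^{2\eta}\Phi(\omega-h)$. Averaging against $\mu$ yields
$$\mu*\Phi\succeq(1-3\eta)\,Q_V.\tag{5}$$

**First phase.** Since $|\hat x_0|^2$ is continuous, a suitable Fejér mean of it, plus $\eta$, is a trigonometric polynomial $\Pi\ge|\hat x_0|^2$ of mass $1+\eta$. Its degree depends only on $U$ and $\eta$.

Apply Lemma 4 with $m=1$, on an interval of fixed length exceeding that degree. This gives a scalar chain of $2\ell_0$ steps from the constant $1+\eta$ to $\theta\Pi$. Here $\theta=1-C_0/\ell_0$, where $C_0$ depends only on $U$ and $\eta$, and $\theta\ge1/2$ for large $n$. Applying Lemma 5 to each step gives
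$$(1+\eta)I\xrightarrow{2\ell_0}\theta\,\Pi*\Phi.$$

**Second phase.** Write $\Pi*\Phi=|\hat x_0|^2*\Phi+R_1$, where $R_1$ is admissible with mass $\eta I$. Carry $R_1$ along unchanged, and apply Lemmas 5 and 6 to the first term. Since $M\le1$,
$$\Pi*\Phi\xrightarrow{\ell}M(\mu*\Phi+R_1)=M\big((1-3\eta)Q_V+R\big).$$
By (5), the remainder $R$ is admissible, and its mass is $4\eta I$.

**Third phase.** Let $\zeta=\min(1,96J^2/\ell_0)$. Lemma 4 gives $R\xrightarrow{2\ell_0}4\eta(1-\zeta)Q_V$. We carry $(1-3\eta)Q_V$ along unchanged.

Together, the three phases form a chain of $L-1$ steps from $(1+\eta)I$ to $\theta M(1+\eta-4\eta\zeta)Q_V$. We may thus take $\lambda^2=\theta M(1-4\eta\zeta)$, and then
$$-2\ln\lambda\le2\ell\,\Psi(u)+5\eta\ell u^2+\frac{768\,\eta J^2}{\delta L}+\frac{2C_0}{\delta L}.$$
The first term is at most $2L(u/u_0)^2\Psi(u_0)=(2+O(\delta))\,\mathcal E(n,L)$. The next two are $O(\eta\ln^2n/(\delta L))$. By (4), a sufficiently small $\eta$ makes their sum at most $\delta\,\mathcal E(n,L)$. With $\eta$ now fixed, (4) shows that the last term is at most $\delta\,\mathcal E(n,L)$ for large $n$. ∎

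*Proof of Theorem 3.* Theorem 1(a) gives the lower bounds. For the upper bounds, we construct two one-dimensional networks, each of depth $L$ and with $\ln B\le(1+O(\delta))\,\mathcal E(n,L)$:

- a network of radius $n-1$ that returns all the entries of its input at position $0$;
- a single-channel network that computes $n^{-1/2}\sum_px(p)$.

The tensor square of the first, with its last kernel multiplied by $A$, computes any $A$. The tensor square of the second computes $\operatorname{Avg}$. Since $\delta$ is arbitrary, this proves the theorem.

Choose $U$ so that $\pi u/2\le(1+\delta)\Psi(u)$ for all $u\ge U$.

Suppose first that $\ln n/(\pi L)>U$. The single layer whose symbol is the column $(e^{-ip\omega})_{0\le p<n}$ returns all the entries and has $B=\sqrt n$. Multiplying it by the normalized all-ones row gives the second network, also with $B=\sqrt n$. In both cases $\ln B=\frac12\ln n\le(1+\delta)\,\mathcal E(n,L)$.

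Suppose now that $\ln n/(\pi L)\le U$. The single-channel network comes from Lemma 7 and Lemma 3(a), with $V$ the normalized all-ones vector.

For the other network, let $n'=\lceil n/2\rceil$ and $t=\lceil\delta L\rceil$. First compute $\operatorname{Split}_{n'}$ by Lemma 2(a), dividing by $c_t$. This uses $2t+1$ layers and adds at most $2/t$ to $\ln B$, which is $o(\mathcal E(n,L))$ by (4). Both resulting channels are supported in $[0,n')$.

Apply Lemma 7, with $2U$ in place of $U$, and Lemma 3(b) to each channel, with length $n'$ and the remaining depth $L'=L-2t-1$. The radius is $2n'-2\le n-1$. Finally, the monotonicity of $\Psi(u)/u^2$ gives
$$\mathcal E(n',L')\le\frac L{L'}\,\mathcal E(n,L)=(1+O(\delta))\,\mathcal E(n,L).\qquad∎$$
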